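\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Variable Metric Proximal Methods for Regularized Poisson Problems: Optimal Complexity and the Limits of Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal complexity for regularized Poisson problems}
\institute{}
\maketitle

\begin{abstract}
We consider the minimization of the Poisson negative log-likelihood plus a convex regularizer that is accessed through proximal steps. Known $\mathcal O(1/N^2)$ bounds for this problem contain a Lipschitz constant that may be arbitrarily large, and variable diagonal metrics, extrapolation and backtracking are commonly combined to escape it. We determine what such devices can achieve. First, every deterministic method whose proximal steps use diagonal metrics, however chosen, needs $\Omega(n^{1/3}/\log n)$ steps to reach even a constant accuracy in dimension $n$. Second, the exponent $1/3$ is exact: we propose a variable metric method with extrapolation whose error after $N$ steps is $\widetilde{\mathcal O}(n/N^3+1/N^2)$, with no Lipschitz constant, whenever the solution fits the data within a constant factor. Third, if arbitrary separable Bregman steps are allowed, the error in high dimension is still $\Omega(1/N)$. Hence the penalized EM algorithm is optimal up to a factor $\log n$.
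\end{abstract}

\section{Introduction}\label{sec:1}
Inverse problems with Poisson data arise in emission tomography, microscopy, astronomy and photon-limited compressed sensing \cite{SV,SGP,SPIRAL}. They are among the main motivations for variable metric proximal algorithms, both convex \cite{SFBEM} and difference-of-convex (DC) \cite{YN}.

The subject of this paper is the regularized Poisson problem
\begin{equation}\label{P}\tag{$P$}
\min_{x\in\R^n}\ F(x):=f(x)+g(x),\qquad
f(x):=\sum_{i=1}^m\Big\{b_i\log\frac{b_i}{(Ax)_i}+(Ax)_i-b_i\Big\},
\end{equation}
under the following standing hypotheses.
\begin{assumption}\label{as:1}
\begin{itemize}
\item[(a)] $A\in\R_+^{m\times n}$ has all column sums equal to one, and $b>0$.
\item[(b)] $g$ is proper, closed and convex, with $\dom(g)\subseteq\R^n_+$.
\item[(c)] $F$ has a minimizer $x^*$, and $F^*:=F(x^*)$ is finite.
\end{itemize}
\end{assumption}
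The normalization in (a) is a rescaling of the variables. A background term can be included as one more column whose variable is fixed by $g$. If a convex function $h$ is subtracted from $F$, as in the $\ell_{1-2}$ model of \cite{YN}, then linearizing $h$ gives a problem of the form \eqref{P} again. We measure errors relative to the total count $\|b\|_1$.

The Lipschitz constant of $\nabla f$ is infinite without background and can be huge with a small one \cite{SPIRAL}. One remedy is to take the proximal step in a diagonal metric that varies along the iterations. This idea underlies scaled gradient projection \cite{SGP} and its extrapolated version SFBEM \cite{SFBEM}. You and Niu \cite{YN} add non-monotone backtracking and a concave term, and their method SPDCAe performs very well on Poisson data. Its convex version has an $\mathcal O(1/N^2)$ bound, but the constant still depends on the smoothness parameter, and also on the accumulated variation of the metrics. They close by asking for better rules for the scaling and the step-sizes. This leads to our main question: how good can any such rule be?

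Another remedy is to use a separable but non-quadratic proximal term. Bregman gradient methods \cite{BBT,MBM} and the EM algorithm \cite{SV,Green} are of this type. EM has error $\mathcal O(\log n/N)$ without any smoothness constant \cite{CT,Zhao}. Accelerated Bregman methods often show an $\mathcal O(1/N^2)$ behavior on Poisson problems, without an a priori guarantee of that rate \cite{HRX}. Dragomir et al.\ \cite{DTAB} proved that relative smoothness alone does not allow acceleration. However, their kernel and objective are both constructed by an adversary, so the case of the Poisson loss is not settled by their result. Positivity might well help, as it does for packing and covering linear programs, where width-independent acceleration is possible \cite{DK}.

In this paper we settle the complexity of both remedies. We allow a method to know $A$ and $b$ and to compute with them freely, and we count only its proximal steps on $g$.
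\begin{itemize}
\item[$\bullet$] \textbf{Diagonal metrics admit no dimension-free rate.} Every deterministic method needs $\Omega(n^{1/3}/\log n)$ steps to get below the error $\|b\|_1/17$ (Theorem~\ref{thm:diag}). This holds for all choices of metrics, step-sizes, extrapolation and restarts.
\item[$\bullet$] \textbf{The exponent $1/3$ is attained.} If $Ax^*$ is within a constant factor of $b$, then Algorithm~\ref{alg} has error $\widetilde{\mathcal O}(n/N^3+1/N^2)\|b\|_1$ (Theorem~\ref{thm:upper}), where $\widetilde{\mathcal O}$ hides logarithms. Our hard instances have $Ax^*=b$.
\item[$\bullet$] \textbf{EM cannot be accelerated.} With arbitrary separable convex proximal terms, changed freely at each step, the error is $\Omega(1/N)\|b\|_1$ once $n\ge10^4N^4$ (Theorem~\ref{thm:sep}).
\end{itemize}
Both lower bounds hold when $A$ merely sums pixels into bins and $g$ is the indicator of a polyhedron. They also apply to the DC program, which contains the case $h\equiv0$. To our knowledge, they are the first lower bounds for the Poisson loss in which the method chooses its own geometry.

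Lower bounds for Euclidean proximal oracles appear in \cite{WS,JDR}. The exponent $1/3$ is familiar from upper bounds for reweighted least squares in $\ell_1$ and $\ell_\infty$ problems \cite{CKMST,CMMP,EV}, and our count of damped steps is in the spirit of the width reduction used there. Our upper bound pairs Euclidean smoothness with an $\ell_1$ bound on the solution; see \cite{Log} for a recent study of such mismatched geometries with a black-box $f$.

Sect.~\ref{sec:2} collects notation and two elementary lemmas. Sect.~\ref{sec:3} describes the oracle models and the proposed algorithm. The upper bounds are proved in Sect.~\ref{sec:4} and the lower bounds in Sect.~\ref{sec:5}.

\section{Notations and preliminaries}\label{sec:2}
Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $[t]_+=\max\{t,0\}$. The indicator function of a set $K$ is $\delta_K$. For a positive semidefinite matrix $D$ we write $\|x\|_D^2=\langle x,Dx\rangle$. If $D$ is positive definite, then
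\[
\Prox^D_g(z):=\argmin_x\Big\{g(x)+\frac12\|x-z\|_D^2\Big\},
\]
and $v=\Prox_g^D(z)$ if and only if $D(z-v)\in\partial g(v)$. Throughout,
\[
H:=A^T\diag(b)^{-1}A .
\]
The first lemma is the classical separable majorization of De Pierro \cite{DP}.

\begin{lemma}\label{lem:dp}
Let $w\in\R^n_+$, and let $d\in\R^n$ vanish wherever $w$ does. Then $\|d\|_H^2\le\sum_{j:w_j>0}(Hw)_j\,d_j^2/w_j$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $(Ad)_i^2\le(Aw)_i\sum_{j:w_j>0}A_{ij}d_j^2/w_j$. Divide by $b_i$ and sum over $i$. \qed
\end{proof}

Next we truncate the loss. Let $\kappa\ge1$ and $\tau_i:=b_i/(2\kappa)$. Let $\ell_i(v)$ equal $b_i\log(b_i/v)+v-b_i$ for $v\ge\tau_i$, and continue it by its tangent line for $v<\tau_i$. Put
\[
\tilde f(x):=\sum_i\ell_i((Ax)_i),\qquad \Phi:=\tilde f+g\le F .
\]
Since $\ell_i'$ is $4\kappa^2/b_i$-Lipschitz, the convex function $\tilde f$ satisfies
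\begin{equation}\label{eq:descent}
\tilde f(x)\le\tilde f(y)+\langle\nabla\tilde f(y),x-y\rangle+2\kappa^2\|x-y\|_H^2\qquad\forall x,y\in\R^n .
\end{equation}

\begin{lemma}\label{lem:trunc}
Suppose that $Ax^*\ge b/\kappa$. Then $x^*$ minimizes $\Phi$ and $\Phi(x^*)=F^*$. Moreover, if $x\in\dom(g)$ and $Ax\ge b/Q$ with $Q\ge1$, then
\[
F(x)-F^*\le(1+6\log Q)\,(\Phi(x)-F^*).
\]
\end{lemma}
\begin{proof}
The functions $f$ and $\tilde f$ agree near $x^*$, so $\Phi(x^*)=F^*$ and $-\nabla\tilde f(x^*)\in\partial g(x^*)$. With $v=Ax$ and $v^*=Ax^*$, this gives
\[
\Phi(x)-F^*\ge\sum_i\big\{\ell_i(v_i)-\ell_i(v_i^*)-\ell_i'(v_i^*)(v_i-v_i^*)\big\}\ge0 .
\]
Each summand is nonnegative and is nonincreasing in $v_i$ on $(-\infty,v_i^*]$. At $v_i=v_i^*/2\ge\tau_i$ it equals $b_i(\log2-\frac12)\ge b_i/6$. Hence the set $I=\{i:v_i<\tau_i\}$ satisfies $\sum_{i\in I}b_i\le6(\Phi(x)-F^*)$. It remains to note that
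\[
F(x)-\Phi(x)=\sum_{i\in I}b_i\Big(\log\frac{\tau_i}{v_i}+\frac{v_i}{\tau_i}-1\Big)\le\log Q\sum_{i\in I}b_i .
\]
\qed
\end{proof}

\section{Problem formulation and the proposed algorithm}\label{sec:3}
A \emph{method} receives $A$, $b$ and a point $x^0\in\dom(g)$. It makes $N$ calls to an oracle for $g$ and outputs a point $\hat x\in\R^n$. Each call, and the output, may be any deterministic function of the input and of the earlier answers. We distinguish two kinds of calls.
\begin{itemize}
\item[$\bullet$] A \textbf{scaled call} specifies a positive definite diagonal matrix $D$ and a point $z\in\R^n$, and receives $\Prox_g^D(z)$.
\item[$\bullet$] A \textbf{separable call} specifies $\Psi(x)=\sum_j\psi_j(x_j)$, and receives a minimizer of $g+\Psi$. Here each $\psi_j$ is closed and convex on $[0,\infty)$, is finite on $(0,\infty)$, and attains its minimum.
\end{itemize}
A scaled call is a separable call with quadratic $\psi_j$. Each backtracking trial of SFBEM or SPDCAe with a diagonal metric is one scaled call. The same is true of each proximal step on $g$ in SPIRAL \cite{SPIRAL} or in a diagonally preconditioned primal-dual method \cite{PC}. A Bregman step with the Burg or Shannon entropy is a separable call, and so is an exact M-step of penalized EM.

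Our algorithm works under the following additional hypothesis.
\begin{assumption}\label{as:2}
Numbers $\kappa,M\ge1$ are known such that
\[
b/\kappa\le Ax^*\le\kappa b,\qquad Ax^0\ge b/M,\qquad F(x^0)-F^*\le M\|b\|_1 .
\]
\end{assumption}
Thus the fitted intensities are within a factor $\kappa$ of the counts. Nothing is assumed about the dynamic range of $A$, $b$ or $x^*$, and $M$ will enter only through its logarithm.

After replacing $b$ by $b/\|b\|_1$ and $g(x)$ by $g(\|b\|_1x)/\|b\|_1$, we may suppose that $\|b\|_1=1$. Given a budget of $N\ge1$ calls, set
\begin{equation}\label{eq:par}
\Lambda=\log(1+N),\qquad \delta=\frac{128\kappa\Lambda}{N},\qquad L=2\kappa^2(n\delta+16\kappa),
\end{equation}
and define weights, shifts and metrics by
\begin{equation}\label{eq:metric}
p_j=1+\frac{(H\one)_j}{n},\qquad \sigma_j=\frac{\delta}{p_j},\qquad D(z)=\diag\Big(\frac{p_j}{z_j+\sigma_j}\Big)\quad(z\ge0).
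\end{equation}
On small coordinates $D(z)$ is nearly constant. On large ones it has the multiplicative form of the split-gradient scaling used in \cite{SFBEM,YN}.

We also need a map $\mathcal T:\R^n_+\to\R^n_+$ that shrinks the large coordinates feeding overloaded bins. Given $z$, let $w_j=z_j$ if $z_j>\sigma_j$ and $w_j=0$ otherwise. Then put
\begin{equation}\label{eq:trim}
o_i=\Big[\frac{(Aw)_i}{4\kappa b_i}-1\Big]_+,\quad t=A^To,\quad
\mathcal T(z)_j=\begin{cases}z_j/(1+t_j/p_j)&\text{if }z_j>\sigma_j,\\ z_j&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[ht!]
\caption{Damped variable metric method for \eqref{P}, with $\|b\|_1=1$}\label{alg}
\KwIn{$x^0$, $\kappa$, $M$, $N$. Set $z^0=0$ and $S_0=0$.}
\For{$k=0,1,\dots,N-1$}{
set $D_k=D(z^k)$ and let $a_k>0$ solve $2La_k^2=S_k+a_k$\;
$y^k=(S_kx^k+a_kz^k)/(S_k+a_k)$\;
$v^k=\Prox^{D_k}_{a_kg}\big(z^k-a_kD_k^{-1}\nabla\tilde f(y^k)\big)$ and $d^k=v^k-z^k$\;
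$\omega_k=\max_jd^k_j/(z^k_j+\sigma_j)$ and $\lambda_k=1/\max\{1,2\omega_k\}$\;
$S_{k+1}=S_k+\lambda_ka_k$ and $x^{k+1}=(S_kx^k+\lambda_ka_kv^k)/S_{k+1}$\;
$\bar z^k_j=(z^k_j+\sigma_j)\exp\big(\lambda_kd^k_j/(z^k_j+\sigma_j)\big)-\sigma_j$ for all $j$\;
$z^{k+1}=\mathcal T(\bar z^k)$\;
}
\KwOut{$\hat x=(1-\vartheta)x^N+\vartheta x^0$, where $\vartheta=1/(MN^3)$.}
\end{algorithm}

\begin{remark}
\begin{enumerate}
\item An iteration costs one scaled call, four products with $A$ or $A^T$, and $\mathcal O(m+n)$ further operations.
\item Since $e^\eta\ge1+\eta$, we have $\bar z^k\ge(1-\lambda_k)z^k+\lambda_kv^k\ge0$, so the iteration is well defined. Each $x^k$ lies in $\dom(g)$. The points $z^k$ need not, which is why we may shrink them whatever $g$ is.
\item The three-sequence form of extrapolation follows \cite{AT}. The damping by $\lambda_k$ is borrowed from Carmon et al.\ \cite{CHJJS}; here it acts as a closed-form backtracking. The geometry \eqref{eq:metric} is close to the hypentropy of \cite{GHS}.
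\end{enumerate}
\end{remark}

\section{Convergence analysis}\label{sec:4}
Until the end of Sect.~\ref{sec:41}, Assumptions~\ref{as:1} and~\ref{as:2} hold and $\|b\|_1=1$. The metrics $D_k$ satisfy no summability condition. Instead, we use the fact that they are the Hessians of a single function, whose Bregman distance from $x^*$ is
\[
V(z):=\sum_jp_j\Big\{(x_j^*+\sigma_j)\log\frac{x^*_j+\sigma_j}{z_j+\sigma_j}-x_j^*+z_j\Big\}\ge0 .
\]
We first show that $\mathcal T$ produces a valid metric and does not increase $V$.

\begin{lemma}\label{lem:trim}
Let $z\ge0$ and $z'=\mathcal T(z)$. Then $4\kappa^2H\preceq L\,D(z')$ and $V(z')\le V(z)$.
\end{lemma}
\begin{proof}
We use the notation of \eqref{eq:trim} and write $D=D(z')$. If $z_j'\le\sigma_j$, then
\[
D_{jj}\ge\frac{p_j^2}{2\delta}\ge\frac{2(H\one)_j}{n\delta},
\]
because $(1+\alpha)^2\ge4\alpha$. If $z_j'>\sigma_j$, then $w_j=z_j$. In this case $(Hw)_j\le4\kappa\sum_iA_{ij}(1+o_i)=4\kappa(1+t_j)$, so
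\[
D_{jj}\ge\frac{p_j}{2z'_j}=\frac{p_j+t_j}{2w_j}\ge\frac{(Hw)_j}{8\kappa w_j}.
\]
Split any $d\in\R^n$ as $d'+d''$ according to these two cases, and apply Lemma~\ref{lem:dp} with $\one$ and with $w$, respectively. We obtain
\[
\|d\|_H\le\sqrt{n\delta/2}\,\|d'\|_D+\sqrt{8\kappa}\,\|d''\|_D\le\sqrt{n\delta/2+8\kappa}\,\|d\|_D ,
\]
which is the first claim.

For the second claim, write
\[
V(z)-V(z')=\sum_{j:z_j>\sigma_j}p_j\int_{z_j'}^{z_j}\frac{\zeta-x_j^*}{\zeta+\sigma_j}\,d\zeta .
\]
On the range of integration, $\zeta\le\zeta+\sigma_j\le2z_j$. Using also $p_j\ge1$, we get
\[
p_j\int_{z_j'}^{z_j}\frac{\zeta\,d\zeta}{\zeta+\sigma_j}\ge\frac{p_j(z_j-z_j')}{4}\ge\frac{w_jt_j}{4(1+t_j)},\qquad
p_j\int_{z_j'}^{z_j}\frac{d\zeta}{\zeta+\sigma_j}\le p_j\log\frac{z_j}{z_j'}\le t_j .
\]
Since the columns of $A$ sum to one, concavity gives $t_j/(1+t_j)\ge\sum_iA_{ij}o_i/(1+o_i)$. Moreover, $(Aw)_i=4\kappa b_i(1+o_i)$ whenever $o_i>0$. Therefore
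\[
V(z)-V(z')\ge\frac14\sum_i\frac{(Aw)_io_i}{1+o_i}-\langle t,x^*\rangle=\langle o,\kappa b-Ax^*\rangle\ge0 .
\]
\qed
\end{proof}

The key inequality concerns the quantity
\[
E_k:=S_k(\Phi(x^k)-F^*)+V(z^k),
\]
which is nonnegative by Lemma~\ref{lem:trunc}.

\begin{proposition}\label{prop:key}
For $0\le k<N$ we have $E_{k+1}\le E_k-\frac{\lambda_k}{8}\|d^k\|_{D_k}^2$. If $\lambda_k<1$, then $E_{k+1}\le E_k-\delta/32$.
\end{proposition}
\begin{proof}
We drop the index $k$. Let $\tilde x=(Sx+av)/(S+a)$, so that $\tilde x-y=ad/(S+a)$. Let $l\le\tilde f$ be the linearization of $\tilde f$ at $y$. The point $z$ is in the range of $\mathcal T$ (note that $z^0=\mathcal T(0)$). Hence \eqref{eq:descent}, Lemma~\ref{lem:trim}, the convexity of $g$ and the identity $2La^2=S+a$ yield
\[
(S+a)\Phi(\tilde x)\le S\,(l+g)(x)+a\,(l+g)(v)+\tfrac14\|d\|_D^2 .
\]
By the definition of $v$, the vector $-Dd$ is a subgradient of $a(l+g)$ at $v$. Thus $a(l+g)(v)\le aF^*+\langle Dd,x^*-v\rangle$, and so
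\[
(S+a)(\Phi(\tilde x)-F^*)\le S(\Phi(x)-F^*)+\langle Dd,x^*-z\rangle-\tfrac34\|d\|_D^2 .
\]
Since $S_{k+1}x^{k+1}=(1-\lambda)Sx+\lambda(S+a)\tilde x$, convexity gives
\begin{equation}\label{eq:one}
S_{k+1}(\Phi(x^{k+1})-F^*)\le S(\Phi(x)-F^*)+\lambda\langle Dd,x^*-z\rangle-\tfrac34\lambda\|d\|_D^2 .
\end{equation}
Now put $\eta_j=\lambda d_j/(z_j+\sigma_j)$, so that $\eta_j\le\frac12$. Since $e^\eta-1-\eta\le\frac58\eta^2$ for all $\eta\le\frac12$,
\begin{align}
V(\bar z)-V(z)&=\sum_jp_j\big\{(z_j+\sigma_j)(e^{\eta_j}-1-\eta_j)-(x_j^*-z_j)\eta_j\big\}\nonumber\\
&\le\tfrac58\lambda^2\|d\|_D^2-\lambda\langle Dd,x^*-z\rangle .\label{eq:two}
\end{align}
Add \eqref{eq:one} and \eqref{eq:two}, and use $V(z^{k+1})\le V(\bar z)$ and $\lambda\le1$. This proves the first claim.

If $\lambda<1$, then $\omega>\frac12$ and $\lambda=1/(2\omega)$. An index $j$ attaining $\omega$ gives
\[
\lambda\|d\|_D^2\ge\lambda p_j(z_j+\sigma_j)\omega^2\ge\delta\omega/2\ge\delta/4 .
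\]
\qed
\end{proof}

\subsection{The rate $\widetilde{\mathcal O}(n/N^3+1/N^2)$ with scaled calls}\label{sec:41}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\Lambda=\log(1+N)$. After $N$ scaled calls, Algorithm~\ref{alg} returns a point with
\[
F(\hat x)-F^*\le2^{12}\kappa^4\big(1+6\log(M^2N^3)\big)\Big(\frac{8n\Lambda^2}{N^3}+\frac{\Lambda}{N^2}\Big)\|b\|_1 .
\]
In particular, for fixed $\kappa$, the error $\varepsilon\|b\|_1$ is reached with $\widetilde{\mathcal O}\big((n/\varepsilon)^{1/3}+\varepsilon^{-1/2}\big)$ calls.
\end{theorem}
\begin{proof}
We have $\|x^*\|_1=\|Ax^*\|_1\le\kappa$ and $\langle H\one,x^*\rangle=\sum_i(A\one)_i(Ax^*)_i/b_i\le\kappa n$. Hence the numbers $\xi_j=p_jx_j^*$ have sum at most $2\kappa$. Since $\delta\log(1+\xi_j/\delta)\le\xi_j$ and $2\kappa/\delta\le N$,
\[
E_0=V(0)=\sum_j\Big\{(\xi_j+\delta)\log\Big(1+\frac{\xi_j}\delta\Big)-\xi_j\Big\}\le2\kappa\log\Big(1+\frac{2\kappa}{\delta}\Big)\le2\kappa\Lambda .
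\]
By Proposition~\ref{prop:key}, at most $32E_0/\delta\le N/2$ iterations have $\lambda_k<1$. In each of the others,
\[
\sqrt{S_{k+1}}-\sqrt{S_k}\ge\frac{a_k}{2\sqrt{S_k+a_k}}=\frac1{\sqrt{8L}} .
\]
As $S_k$ is increasing, it follows that $S_N\ge N^2/(32L)$. By \eqref{eq:par},
\[
\Phi(x^N)-F^*\le\frac{E_0}{S_N}\le\Gamma:=2^{11}\kappa^4\Big(\frac{8n\Lambda^2}{N^3}+\frac\Lambda{N^2}\Big).
\]
By convexity, $\Phi(\hat x)-F^*\le\Gamma+\vartheta M\le2\Gamma$. Finally $A\hat x\ge\vartheta b/M$, so Lemma~\ref{lem:trunc} applies with $Q=M^2N^3$. \qed
\end{proof}

\subsection{The rate $\mathcal O(\log n/N)$ with separable calls}
The next bound is essentially due to Csisz\'ar and Tusn\'ady \cite{CT}; see \cite{Zhao} for the unregularized case. We include a proof because we need it for arbitrary $g$.

Let $n_i$ be the number of nonzero entries in row $i$ of $A$. Put $q^0_{ij}=b_i/n_i$ if $A_{ij}>0$, and $q^0_{ij}=0$ otherwise. With $\gamma(x)=\langle\one,x\rangle+g(x)$ and $q(x)_{ij}=b_iA_{ij}x_j/(Ax)_i$, penalized EM is the iteration
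\[
x^{k+1}=\argmin_x\Big\{\gamma(x)-\sum_{i,j}q^k_{ij}\log x_j\Big\},\qquad q^{k+1}=q(x^{k+1}).
\]

\begin{proposition}\label{prop:em}
Suppose that Assumption~\ref{as:1} holds and that $\dom(g)$ contains a strictly positive vector. Then penalized EM satisfies $F(x^N)-F^*\le\|b\|_1\log n/N$.
\end{proposition}
\begin{proof}
By optimality, the strictly positive vector $A^T(b_i/(Ax^*)_i)_i$ belongs to $\partial\gamma(x^*)$. So $\gamma$ grows at least linearly, and $x^{k+1}$ exists and is strictly positive.

Consider nonnegative arrays $q$ with row sums $b$ and with support contained in that of $A$. Put $\mathcal K(q,q')=\sum q_{ij}\log(q_{ij}/q'_{ij})\ge0$ and
\[
G(q,x):=\sum_{i,j}q_{ij}\log\frac{q_{ij}}{A_{ij}x_j}+\gamma(x)-\|b\|_1=F(x)+\mathcal K(q,q(x)).
\]
For $k\ge1$ we have $F(x^{k+1})\le G(q^k,x^{k+1})\le G(q^k,x^k)=F(x^k)$.

Let $q^*=q(x^*)$ and $\zeta_j=x_j^*/x_j^{k+1}$. The optimality condition for $x^{k+1}$ gives $\gamma(x^{k+1})-\gamma(x^*)\le\sum q^k_{ij}(1-\zeta_j)$. Hence
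\[
G(q^*,x^{k+1})-G(q^*,x^*)\le\sum_{i,j}\big\{q^*_{ij}\log\zeta_j+q^k_{ij}(1-\zeta_j)\big\}\le\mathcal K(q^*,q^k),
\]
where we used $\alpha\log\zeta-\beta\zeta\le\alpha\log(\alpha/\beta)-\alpha$. Equivalently,
\[
F(x^{k+1})-F^*\le\mathcal K(q^*,q^k)-\mathcal K(q^*,q^{k+1}).
\]
Sum over $k<N$ and use $\mathcal K(q^*,q^0)\le\|b\|_1\log n$. \qed
\end{proof}

\section{Lower complexity bounds}\label{sec:5}
In this section we show that the two preceding results are essentially optimal.

\begin{theorem}\label{thm:diag}
Let $N\ge1$ and $n\ge10^4\big(N\lceil\log_2(2N)\rceil+1\big)^3$. There is a matrix $A$ with entries in $\{0,1\}$ and $n$ columns such that, with $b=\one$ and $x^0=\one$, the following holds. For every method making $N$ scaled calls, there is a polyhedron $K$ such that $g=\delta_K$ satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $\kappa=1$ and $M=n$, and
\[
F(\hat x)-F^*\ge\|b\|_1/17 .
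\]
\end{theorem}

\begin{theorem}\label{thm:sep}
Let $N\ge1$ and $n\ge10^4N^4$. Then the statement of Theorem~\ref{thm:diag} holds for methods making $N$ separable calls, with the conclusion
\[
F(\hat x)-F^*\ge\frac{\|b\|_1}{16N+33}.
\]
\end{theorem}

If a separable call has several minimizers, the oracle may return any of them. No such choice arises for strictly convex calls.

Both proofs use a resisting oracle that builds $K$ layer by layer. A layer can be satisfied in two ways. One is to raise a few marked pixels, which is harmless for $f$. The other is to raise all the pixels of an exit bin slightly, which overloads that bin. We choose the marks so that the current proximal term prefers the overload.

\subsection{The polyhedron}
Let $\ell$, $r$, $s$ be positive integers, to be chosen below, and put
\[
T=N\ell+1,\qquad\rho=16T,\qquad m=rT+\rho .
\]
We will always have $s\ge2\rho$ and $n\ge ms$. There are $m$ bins, and bin $i$ holds the variables $x_{i1},\dots,x_{is}$. The remaining $n-ms$ \emph{spare} variables are attached to bin~1. We let $(Ax)_i$ be the sum of all variables of bin $i$, and we take $b=\one$.

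We will create $T$ \emph{layers}, one after another. Layer $a$ consists of:
\begin{itemize}
\item[$\bullet$] $r$ bins that are not used by earlier layers;
\item[$\bullet$] one of these bins, called the \emph{exit} and denoted by $i_a$;
\item[$\bullet$] one \emph{marked} variable $x_{ij}$ in each of the $r$ bins;
\item[$\bullet$] a \emph{level} $h_a\in[\frac12,1]$.
\end{itemize}
Let $\Sigma$ be the unit simplex of $\R^m$. For $e\in\Sigma$, define the residuals
\[
R_a(e)=h_a-\sum_{c\le a}e_{i_c}
\]
and the vector $u(e)\in\R^n_+$ that vanishes on spare variables and has
\[
u(e)_{ij}=\frac{\rho e_i}{s}+\begin{cases}[R_a(e)]_+&\text{if $x_{ij}$ is marked in layer $a$,}\\0&\text{if $x_{ij}$ is not marked.}\end{cases}
\]
The layers created so far determine the set
\[
K=\{x\in\R^n:\ x\ge u(e)\text{ for some }e\in\Sigma\}.
\]
This set is a polyhedron, because it is the projection of one. It can only shrink when a layer is added.

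\begin{lemma}\label{lem:inst}
For any choice of the $T$ layers, $g=\delta_K$ satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $x^0=\one$, $\kappa=1$ and $M=n$. Moreover $F^*=0$.
\end{lemma}
\begin{proof}
Let $e$ be uniform on the $\rho$ unused bins. Then $Au(e)\le\one$. By increasing some entries of $u(e)$ we obtain $x^*\in K$ with $Ax^*=b$, so $F^*=0$. Also $x^0\ge u(e)$, $Ax^0\ge b$ and $F(x^0)\le\|Ax^0\|_1=n$. \qed
\end{proof}

Consider now a separable call $\Psi$. For each of its terms $\psi$, fix a minimizer $c\ge0$ and put
\[
\hat\psi(t):=\min_{t'\ge t}\psi(t')=\psi(\max\{t,c\}),\qquad t\ge0 .
\]
This function is finite, continuous, convex and nondecreasing. We denote the right derivative of $\hat\psi_{ij}$ by $\varphi_{ij}$; it is nonnegative and nondecreasing. For a scaled call, $\varphi_{ij}$ is the positive part of an affine function, so it is also \emph{convex}.

Let $\hat\Psi$ be the sum of the functions $\hat\psi$. If $e$ minimizes $\hat\Psi(u(e))$ over $\Sigma$, then the componentwise maximum of $u(e)$ and the vector of the $c$'s minimizes $\Psi$ over $K$. We call this point the \emph{answer given by $e$}. Let
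\[
W(e):=\sum_ae_{i_a}
\]
be the total weight on the existing exits. We say that $e$ is \emph{selected} if it maximizes $W$ among the minimizers of $\hat\Psi(u(e))$. A selected point exists by compactness.

\subsection{Blocking a single call}
The next two lemmas show that a few new layers force almost all of the required weight onto the exits. Both are used only while the total number of layers stays at most $T$, so enough unused bins are available.

\begin{lemma}\label{lem:blockD}
Let $\ell=\lceil\log_2(2N)\rceil$, $r=1$ and $s=2\rho^2$. Given the existing layers, a scaled call and $h\in[\frac12,1]$, one can add $\ell$ layers of level $h$ so that every selected $e$ satisfies $W(e)\ge h-1/(2N)$.
\end{lemma}
\begin{proof}
For each unused bin put $\pi_i=\frac\rho s\sum_j\varphi_{ij}(0)$. The new layers use the $\ell$ unused bins with the smallest values of $\pi_i$. In the bin $i$ of the $c$-th new layer, we mark a variable that maximizes $\varphi_{ij}(2^{-c})$ over $j$.

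Let $e$ be selected, and suppose that $W(e)<h-1/(2N)$. Then the last new layer has residual larger than $2^{-\ell}$. Let $c$ be the first index such that the $c$-th new layer has residual $R>\beta:=2^{-c}$. Let $i$ be its bin and $\mu=\max_j\varphi_{ij}(\beta)$.

We claim that $R+e_i\le2\beta$. For $c=1$ this holds because $h\le1$. For $c>1$, the sum $R+e_i$ is the residual of the preceding layer, and the claim follows from the choice of $c$. Thus
\[
e_i<\beta<R .
\]
Since $W(e)<1$ and every used bin is an exit, some bin $i'$ that is still unused has $e_{i'}>0$. By our choice of bins, $\pi_{i'}\ge\pi_i$.

Move a weight $\tau>0$ from $e_{i'}$ to $e_i$, where $\tau\le\min\{e_{i'},\beta-e_i,R-\beta\}$. No residual increases, so no entry of $u(e)$ outside bin $i$ increases. We estimate the change in $\hat\Psi(u(e))$ in three parts.
\begin{itemize}
\item[(i)] All entries of bin $i'$ fall by $\rho\tau/s$. This saves at least $\pi_{i'}\tau$.
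\item[(ii)] The marked entry of bin $i$ falls by $(1-\rho/s)\tau\ge\tau/2$ and stays at least $\beta$. This saves at least $\mu\tau/2$.
\item[(iii)] The other entries of bin $i$ rise by $\rho\tau/s$ and stay at most $\rho\beta/s$. Since $\varphi_{ij}$ is convex and nonnegative, $\varphi_{ij}(\rho\beta/s)\le\varphi_{ij}(0)+\rho\mu/s$. So this costs at most $(\pi_i+\rho^2\mu/s)\tau=(\pi_i+\mu/2)\tau$.
\end{itemize}
Hence $\hat\Psi(u(e))$ does not increase, while $W$ increases by $\tau$. This contradicts the fact that $e$ is selected. \qed
\end{proof}

Step (iii) uses the convexity of $\varphi_{ij}$, which fails for entropic calls. For these we compensate by marking more variables in each layer.

\begin{lemma}\label{lem:blockS}
Let $\ell=1$, $r=\rho+1$ and $s=2N\rho$. Given the existing layers, a separable call and $h\in[\frac12,1]$, one can add one layer of level $h$ so that every selected $e$ satisfies $W(e)\ge h-1/(2N)$.
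\end{lemma}
\begin{proof}
Let $\beta=1/(2N)=\rho/s$, and take any $r$ unused bins. In each such bin $i$, mark a variable attaining $\mu_i:=\max_j\varphi_{ij}(\beta)$. Let the exit be one of these bins for which $\mu_i$ is smallest, and denote this smallest value by $\mu$.

Let $e$ be selected, and suppose that the new residual $R=h-W(e)$ exceeds $\beta$. Then $W(e)<1$, so some bin $i'$ that is not an exit has $e_{i'}>0$. Move a weight $\tau$ with $0<\tau\le\min\{e_{i'},R-\beta\}$ from $i'$ to the new exit.

The only entries of $u(e)$ that increase are the unmarked ones in the new exit bin. They rise by $\rho\tau/s$ and stay at most $\rho/s=\beta$, which costs at most $\rho\mu\tau$. The marked entries in the other $\rho$ bins of the new layer each fall by at least $\tau$ and stay at least $\beta$, which saves at least $\rho\mu\tau$. Thus $\hat\Psi(u(e))$ does not increase while $W$ does, a contradiction. \qed
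\end{proof}

\subsection{Proof of Theorems~\ref{thm:diag} and~\ref{thm:sep}}
Take $\ell,r,s$ from Lemma~\ref{lem:blockD} for Theorem~\ref{thm:diag}, and from Lemma~\ref{lem:blockS} for Theorem~\ref{thm:sep}. In the first case,
\[
m=17T,\qquad ms=8704\,T^3\le n .
\]
In the second case $T=N+1\le2N$, and
\[
m=T(16N+33),\qquad ms=32NT^2(16N+33)\le6272\,N^4\le n .
\]

\emph{The resisting oracle.} We may assume that the method never repeats a call. Start with no layers. At the $k$-th call, $1\le k\le N$, add $\ell$ layers of level $1-(k-1)/(2N)$ as in the relevant lemma. Then choose a selected point $e^k$ and return the answer given by $e^k$. The weight of $e^k$ on the exits existing at that time is at least $1-k/(2N)$.

After the method has produced $\hat x$, add the last layer, number $T$, with level $\frac12$ and any $r$ unused bins. In each of these bins, mark a variable $x_{ij}$ for which $\hat x_{ij}$ is smallest. Let $K$ be the resulting polyhedron.

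\emph{Consistency.} Every layer added after the $k$-th answer has level at most $1-k/(2N)$. Its residual at $e^k$ is therefore nonpositive, and adding it leaves $u(e^k)$ unchanged. So the $k$-th answer belongs to the final set $K$. That answer minimized the $k$-th proximal term over a superset of $K$, so it also does over $K$. Thus all the answers are correct for $g=\delta_K$, and the method outputs $\hat x$ on this instance. By Lemma~\ref{lem:inst}, the instance satisfies the required assumptions and $F^*=0$.

\emph{The error.} If $\hat x\notin K$, the error is infinite. Otherwise $\hat x\ge u(e)$ for some $e\in\Sigma$. Put $X_a=(A\hat x)_{i_a}$ for $1\le a\le T$, so that $X_a\ge\rho e_{i_a}$. The marked entry of $\hat x$ in bin $i_T$ is at most $X_T/s$ and at least $R_T(e)$. Consequently,
\[
\frac12\le\frac{X_T}{s}+\sum_{a=1}^Te_{i_a}\le\frac2\rho\sum_{a=1}^TX_a ,
\]
that is, $\sum_aX_a\ge4T$. All terms of $f$ are nonnegative, and $X-1-\log X\ge X/2-\log2$ for $X>0$. Hence
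\[
F(\hat x)-F^*\ge\sum_{a=1}^T\Big(\frac{X_a}2-\log2\Big)\ge T=\frac Tm\,\|b\|_1 .
\]
Finally, $T/m=1/17$ in the first case and $T/m=1/(16N+33)$ in the second. \qed

\medskip
Combining these theorems with Sect.~\ref{sec:4} gives the following summary.
\begin{corollary}
\begin{enumerate}
\item[(i)] Fix $\kappa\ge1$ and $0<\varepsilon<1/17$, and consider the problems satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $M=n$. The least number of scaled calls that guarantees the error $\varepsilon\|b\|_1$ is $\Omega(n^{1/3}/\log n)$ and $\mathcal O(n^{1/3}\log n)$.
\item[(ii)] Let $n\ge10^4N^4$, and consider the problems covered by Proposition~\ref{prop:em}. The least error that can be guaranteed with $N$ separable calls lies between $\|b\|_1/(49N)$ and $\|b\|_1\log n/N$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:6}
For the regularized Poisson problem, no deterministic rule for diagonal scaling, extrapolation and step-size selection has a dimension-free guarantee. At fixed accuracy the optimal number of proximal steps is $n^{1/3}$ up to logarithms, and Algorithm~\ref{alg} attains it. Separable non-quadratic proximal terms remove the polynomial dependence on $n$, but in high dimension they cannot improve the $1/N$ rate of EM.

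Several questions remain open. The lower bounds are proved for deterministic methods only. They treat $g$ as a black box, so they do not exclude faster methods that exploit the structure of a particular regularizer, such as total variation, or that use non-diagonal metrics. We have shown that the bound $(n/\varepsilon)^{1/3}$ is optimal in $n$ for fixed $\varepsilon$, but not that it is optimal jointly in $n$ and $\varepsilon$. It would also be of interest to remove the polynomial dependence on $\kappa$ from Theorem~\ref{thm:upper}.

\end{document}
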